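# The Critical Discount Factor of Policy Evaluation in Learning Classifier Systems Assembled from Modules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence guarantees for policy evaluation in Learning Classifier Systems rest on a non-expansion in the maximum norm or in the weighted Euclidean norm. In this paper we determine how much any other argument could add. We consider approximation architectures assembled from arbitrarily many modules, each taken from a given family and acting on its own part of the state space. Let $L_p$ be the Lipschitz constant of the family in the weighted $p$-norm. Under steady-state sampling, synchronous policy evaluation with discount factor $\gamma$ converges on every such problem if $\gamma\min_pL_p<1$, and fails to converge on some problem if $\gamma\min_pL_p>1$. The modules need not be linear or continuous. If one transition may increase sampling probabilities by a factor $C$, the same holds with $C^{1/p}L_p$ in place of $L_p$. For modules that commute with the addition of constants, we deduce that on-policy convergence on all assemblies for all $\gamma<1$ holds only if one of the two classical non-expansion conditions does. Without that assumption, every exponent $p\in[1,\infty]$ is needed.

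## 1 Introduction

A Learning Classifier System (LCS) represents a value function by a population of local models, which are trained independently and mixed where they overlap. Each local fit is an orthogonal projection, but their mixture usually is not. The standard argument for the convergence of on-policy evaluation therefore does not apply.

Drugowitsch and Barry [4, Thm. 4.6] recovered that argument for populations in which each classifier has a constant mixing weight over the states it matches. They also gave a three-state example that expands the weighted Euclidean norm and still converges. They concluded that further progress would have to come from the eigenvalues of the update and, for time-varying mixing weights, from its joint spectral radius. Both investigations were left open.

In this paper we show how far this programme can go for any class of populations that is closed under placing populations side by side. Restrictions on the features, the overlap, the size of the match sets or the mixing rule all define such classes. Apart from the critical discount factor itself, which we do not treat, every convergence guarantee for such a class follows from a contraction in a single weighted $p$-norm. Our results concern the worst case over the class and over Markov chains, for the synchronous update and a time-invariant population. They do not decide convergence on an individual problem.

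The two classical sufficient conditions are due to Gordon [7], who used the maximum norm, and to Tsitsiklis and Van Roy [15], who used the Euclidean norm weighted by the steady-state distribution. Gordon also gave a partial converse, in which the chain is not tied to the sampling distribution. Work on LCS has continued to use these two norms [5, 3], while Wada et al. [18] transferred a divergence example for Q-Learning to a classifier system. For an individual linear problem, stability is characterised by a spectral radius [12, 10], and joint spectral radii have recently been applied to linear Q-Learning [8]. Weighted $p$-norms and bounds on distribution shift appear in the error analysis of Munos [9]. A small shift is known to preserve the Euclidean contraction [19, 10], and reweighting can restore it [17]. We are not aware of an earlier converse that respects steady-state sampling, or a given bound on the shift, for general approximators.

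The closest mathematical precedent comes from majorisation theory. Aubrun and Nechita [1, Lemma 2] showed that if one non-negative vector is strictly smaller than another in every $p$-norm, then some tensor power of the first is submajorised by that of the second. Turgut [16] treated a related question by multiplying polynomials until their coefficients are non-negative, in the tradition of Pólya [11]; see [6] for combinations of several polynomials. We borrow this point of view. The additional difficulty here is that different exponents $p$ may require different pairs of vectors, all of which must be combined in one Markov chain.

Section 2 introduces modules, assemblies and the norms that we use. Section 3 derives the critical discount factor (Theorem 3.5). For linear modules it also gives the worst-case spectral radius and joint spectral radius, which coincide (Theorem 3.6).

Section 4 draws the consequences for LCS. If the modules commute with the addition of constants, then the conditions of Gordon and of Tsitsiklis and Van Roy are the only ways to obtain on-policy convergence on all assemblies for all $\gamma<1$ (Theorem 4.2). We apply this to straight-line and averaging classifiers, and show that the remaining exponents matter once the constant feature or steady-state sampling is given up.

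## 2 The Policy Evaluation Framework

This section recalls the architecture of [4] and isolates the one property that our main theorem uses: classifiers in separate parts of the state space are fitted separately.

### 2.1 Classifiers and Mixing

Let $B$ be a finite set of states with a positive sampling distribution $\pi_B$ and a feature vector for each state. Classifier $k$ matches a set $S_k\subseteq B$, and these sets cover $B$. Given targets $y\in\mathbb R^B$, it computes the $\pi_B$-weighted least-squares fit $\Pi_ky$ on $S_k$. The population returns

$$F(y)(i)=\sum_{k:\,i\in S_k}\psi_k(i)\,(\Pi_ky)(i),\tag{1}$$

where the mixing weights $\psi_k(i)$ are non-negative and sum to one at each state.

With *fixed weights*, $F$ is linear. With *inverse-error mixing*, $\psi_k(i)$ is proportional to $\varepsilon_k^{-\nu}$, where $\nu>0$ and $\varepsilon_k$ is the weighted mean of $(y-\Pi_ky)^2$ over $S_k$. If a classifier matching $i$ has zero error, we use the limiting value $F(y)(i)=y(i)$.

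If the features include a constant, both kinds of mixing satisfy

$$F(y+c\mathbf 1)=F(y)+c\mathbf 1\qquad\text{for all }y\in\mathbb R^B,\ c\in\mathbb R.\tag{2}$$

### 2.2 Modules and Assemblies

A *module* is a triple $(B,\pi_B,F)$, where $F:\mathbb R^B\to\mathbb R^B$ is any map. Eq. (1) is the main example, but Section 3 uses neither Eq. (1) nor Eq. (2).

Let $\mathcal M$ be a non-empty, possibly infinite family of modules. An *assembly* consists of finitely many modules from $\mathcal M$, with repetition allowed, on disjoint sets of states. Each module is given a positive mass, and the masses sum to one. The sampling distribution $\pi$ of the assembly equals $m\pi_B$ on a module of mass $m$. Its approximation map $\mathbf F$ applies each module's map to that module's states.

For LCS, an assembly is the union of the populations, since fits and errors depend only on relative sampling weights. If a class of populations is closed under this operation, we may take $\mathcal M$ to be the class itself.

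### 2.3 Problem Formulation

A *problem* consists of an assembly, a stochastic matrix $P$ on its states, and a reward vector $r$. Transitions may lead from any module to any other. For a discount factor $0<\gamma<1$, policy evaluation is the iteration

$$V_{t+1}=\mathbf F(r+\gamma PV_t).\tag{3}$$

With fixed weights, this is the iteration of [4, Sec. 4.4].

For $1\le C<\infty$, we say that the problem has *mismatch at most $C$* if

$$\sum_i\pi(i)P_{ij}\le C\pi(j)\qquad\text{for all states }j.$$

For $C=1$ this says that $\pi$ is a steady-state distribution of $P$, and we call the problem *on-policy*.

### 2.4 Weighted Norms

We write $\mathbb E$ for the mean under the sampling distribution of the module or assembly at hand, and $x_+=\max(x,0)$. Let $\|y\|_p=(\mathbb E|y|^p)^{1/p}$ for $1\le p<\infty$, and let $\|y\|_\infty$ be the maximum norm.

A *test pair* is a pair $(u,v)=(y-y',F(y)-F(y'))$, where $F$ belongs to a module of $\mathcal M$ and $y\ne y'$. Define

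$$L_p=\sup_{(u,v)}\frac{\|v\|_p}{\|u\|_p},\qquad \Lambda_C=\min_{1\le p\le\infty}C^{1/p}L_p.\tag{4}$$

Both may be infinite. The minimum is attained because $C^{1/p}L_p$ is a supremum of continuous functions of $1/p\in[0,1]$, and is therefore lower semicontinuous.

## 3 Convergence Investigations

We first record the contraction argument, which gives convergence for $\gamma\Lambda_C<1$. The remainder of the section proves its converse, by building a problem in which a difference between two value vectors reproduces itself.

### 3.1 Contraction of the Update

**Lemma 3.1.** *On a problem with mismatch at most $C$, the update in Eq. (3) has Lipschitz constant at most $\gamma C^{1/p}L_p$ with respect to $\|\cdot\|_p$.*

*Proof.* For $p<\infty$, Jensen's Inequality gives

$$\|PV\|_p^p\le\sum_{i,j}\pi(i)P_{ij}|V(j)|^p\le C\|V\|_p^p,$$

and summing over modules shows that $\mathbf F$ is $L_p$-Lipschitz. For $p=\infty$, use $\|PV\|_\infty\le\|V\|_\infty$ and take the maximum over modules. □

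### 3.2 Combining Scales

Suppose that no $p$-norm gives a contraction. Then each $p$ has a test pair that expands the $p$-norm, but that pair may shrink other norms. We will use test pairs at many scales, with an approximately log-normal distribution of magnitudes. Locally such a distribution resembles a power law whose exponent grows with the scale. At each scale we use the pair that suits the local exponent.

The next lemma does the bookkeeping. The coefficient of $z^s$ will represent the sampling mass at magnitude $b^s$. The polynomial $f$ records the input of a test pair, and $g$ its output. The polynomial $b-z$ represents spreading a value over $b$ times as much mass at $1/b$ times the magnitude, which a Markov chain can do by averaging.

**Lemma 3.2.** *Let $1<b\le2$ and $Z\ge b$, and let $d\ge1$ be an integer. Let $\mathcal Q$ be a set of pairs $(f,g)$ of Laurent polynomials with non-negative coefficients, exponents in $[-d,d]$, and $f\ne0$. Assume that*

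1. *for every $z\ge b$, some pair satisfies $g(z)\ge b^2f(z)$;*
2. *some pair has $\deg g>\deg f$, and the leading term of its $g$ is at least $b^2f(z)$ for all $z\ge Z$.*

*Then there are pairs $(f_a,g_a)\in\mathcal Q$, integers $k_a$ and reals $m_a>0$, for $a=1,\dots,M$, and a Laurent polynomial $c$ with non-negative coefficients, such that*

$$\sum_{a=1}^Mm_az^{k_a}\bigl(g_a(z)-f_a(z)\bigr)+c(z)(b-z)\tag{5}$$

*has no negative coefficient. Here $M\ge1$ and $M=O\bigl(d^6(\log b)^{-3}(1+\log Z)\bigr)$.*

*Proof.* Set

$$\eta=\frac{\log b}{2d},\qquad \ell=d+\Bigl\lceil\frac{12d}\eta\Bigr\rceil,\qquad H=2\ell^2,\qquad N=2\ell+\lceil H\log Z\rceil.$$

For $n=0,\dots,N$, let $z_n=e^{n/H}$ and choose a pair $(f_n,g_n)$ as follows.

- If $z_n<be^{-\eta}$, take the auxiliary pair $f_n(z)=z$, $g_n(z)=b$.
- If $be^{-\eta}\le z_n<b$, take the pair that assumption 1 provides at $b$.
- If $b\le z_n<Z$, take the pair that assumption 1 provides at $z_n$.
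- If $z_n\ge Z$, take the pair of assumption 2.

In the second case, moving from $b$ to $z_n$ changes each monomial by a factor between $e^{-d\eta}$ and $e^{d\eta}$, so $g_n(z_n)/f_n(z_n)\ge b^2e^{-2d\eta}=b$. In all four cases, therefore,

$$g_n(z_n)\ge(1+\eta)f_n(z_n).$$

Consider

$$\sum_{n=0}^N\frac{e^{n^2/(2H)}}{f_n(z_n)}\sum_{k=n-\ell}^{n+\ell}z_n^{-k}\,z^k\bigl(g_n(z)-f_n(z)\bigr).$$

This has the form (5), with the auxiliary pairs collected in $c(z)(b-z)$. The pair at $n=N$ is not auxiliary, so $1\le M\le(N+1)(2\ell+1)$. This gives the stated bound.

Let $q_{n,j}$ be the coefficient of $z^j$ in $g_n-f_n$. Completing the square shows that the coefficient of $z^s$ in our sum is

$$e^{-s^2/(2H)}\sum_{n=0}^Ne^{(s-n)^2/(2H)}\sigma_n(s),\qquad \sigma_n(s)=\frac1{f_n(z_n)}\sum_{j=s-n-\ell}^{s-n+\ell}q_{n,j}z_n^j.$$

We always have $\sigma_n(s)\ge-1$. If $|s-n|\le\ell-d$, then all exponents are included and $\sigma_n(s)\ge\eta$. If $|s-n|>\ell+d$, then $\sigma_n(s)=0$. For every non-zero term we thus have $|s-n|\le2\ell$, so that $1\le e^{(s-n)^2/(2H)}\le e$. There are three cases.

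If $0\le s\le N$, at least $\ell-d$ indices $n$ satisfy $|s-n|\le\ell-d$, and at most $4d$ indices give a negative term. The sum over $n$ is at least $\eta(\ell-d)-4ed>0$.

If $s>N$, every contributing index satisfies $n>N-2\ell$, and so uses the pair of assumption 2. The upper limit $s-n+\ell$ exceeds $d$. The range of $j$ therefore contains either the leading exponent of $g_n$ or no exponent of the pair at all. Either way $\sigma_n(s)\ge0$.

If $s<0$, every contributing index satisfies $n<2\ell$. Then $\log z_n<1/\ell<\eta\le\log b-\eta$, so the pair is auxiliary. The lower limit of $j$ is negative, so the range contains $0$ whenever it contains $1$. As $b>z_n$, we again have $\sigma_n(s)\ge0$. □

### 3.3 Constructing the Markov Chain

To obtain transition probabilities, we use the finite case of the martingale coupling theorem (see [13]).

**Theorem 3.3 (Martingale Coupling).** *Let $\alpha$ and $\beta$ be finitely supported positive measures on $\mathbb R$ with equal total mass, such that $\int h\,d\alpha\le\int h\,d\beta$ for every convex $h$. Then there is a stochastic matrix $\kappa$ from the support of $\alpha$ to that of $\beta$ with $\alpha\kappa=\beta$ and $\sum_{x'}\kappa(x,x')x'=x$ for every $x$.*

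The following lemma is the main step.

**Lemma 3.4.** *Let $0<\lambda<\Lambda_C$. There are an assembly, vectors $Y\ne Y'$ on its states, and stochastic matrices $P_+$ and $P_-$ with positive entries and mismatch at most $C$, such that*

$$P_\pm\bigl(\mathbf F(Y)-\mathbf F(Y')\bigr)=\pm\lambda\,(Y-Y').$$

*Proof.* **Step 1: rounding the test pairs.** Choose a rational $b\in(1,2]$ with $\lambda b^5<\Lambda_C$. For every $p\in[1,\infty]$, some test pair satisfies

$$C^{1/p}\|v\|_p>\lambda b^5\|u\|_p.\tag{6}$$

This condition is open in $1/p\in[0,1]$, so finitely many test pairs cover all $p$.

For each of them, round the non-zero entries of $|u|$ up to integer powers of $b$, giving $\hat u$. Round the non-zero entries of $|v|/(\lambda b)$ down to integer powers of $b$, giving $\hat v$. Each rounding costs at most a factor $b$. For every $p$, one of the pairs therefore satisfies

$$C^{1/p}\|\hat v\|_p\ge b^2\|\hat u\|_p.\tag{7}$$

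Associate with each pair the Laurent polynomials

$$f(z)=\sum_{i:\,\hat u(i)>0}\pi_B(i)z^{\log_b\hat u(i)},\qquad g(z)=C\sum_{i:\,\hat v(i)>0}\pi_B(i)z^{\log_b\hat v(i)}.$$

Since $f(b^p)=\|\hat u\|_p^p$ and $g(b^p)=C\|\hat v\|_p^p$, Eq. (7) gives assumption 1 of Lemma 3.2. The pair for $p=\infty$ has $\deg g\ge\deg f+2$. The leading coefficient of its $g$ is at least $\min_i\pi_B(i)$, and $f(z)\le z^{\deg f}$ for $z\ge1$. Hence assumption 2 holds with $Z=2/\min_i\pi_B(i)$.

**Step 2: comparing magnitudes.** Apply Lemma 3.2, normalise so that $\sum_am_a=1$, and let $(u_a,v_a)$ be the test pair behind $(f_a,g_a)$. For $\tau\ge0$, apply to Eq. (5) the linear functional that sends $z^s$ to $(b^s-\tau)_+$. The result is non-negative. On $z^k(b-z)$ the functional has the value

$$(b^{k+1}-b\tau)_+-(b^{k+1}-\tau)_+\le0,$$

so these terms can be dropped. Using $|u_a|\le\hat u_a$ and $\lambda b\,\hat v_a\le|v_a|$, and rescaling $\tau$, we obtain

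$$\sum_am_a\,\mathbb E\bigl(\lambda b\,s_a|u_a|-\tau\bigr)_+\le C\sum_am_a\,\mathbb E\bigl(s_a|v_a|-\tau\bigr)_+\qquad\text{for all }\tau\ge0,\tag{8}$$

where $s_a=b^{k_a}$. This remains true if all $s_a$ are multiplied by the same positive number. Since $b$ is rational, we may assume that $s_a=1/n_a$ for positive integers $n_a$.

**Step 3: the assembly.** Write $u_a=y_a-y_a'$ and $v_a=F_a(y_a)-F_a(y_a')$. Divide the segment from $y_a'$ to $y_a$ into $n_a$ equal pieces. For each piece, take two copies of the module, each of mass $m_a/(2n_a)$. On the first copy, let $Y'$ and $Y$ be the start and the end of the piece. On the second, exchange them.

Set $U=Y-Y'$ and $\Delta=\mathbf F(Y)-\mathbf F(Y')$. Both are symmetrically distributed under $\pi$. On the copies that belong to $a$ we have $U=\pm u_a/n_a\ne0$. The increments of $F_a$ over the $n_a$ pieces telescope, so their average is $v_a/n_a$. Jensen's Inequality for $x\mapsto(|x|-\tau)_+$ and Eq. (8) now give

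$$\mathbb E(\lambda b|U|-\tau)_+\le C\,\mathbb E(|\Delta|-\tau)_+\qquad\text{for all }\tau\ge0.\tag{9}$$

**Step 4: the transitions.** Let $\alpha$ be the distribution of $\lambda bU$ with an extra mass $C-1$ at zero. Let $\beta$ be $C$ times the distribution of $\Delta$. Both measures are symmetric and have mass $C$.

By symmetry, only the even part of a convex function contributes to its integrals. On a finite set, an even convex function agrees with a constant plus a non-negative combination of the functions $(|x|-\tau)_+$, $\tau\ge0$. Eq. (9) thus verifies the hypothesis of Theorem 3.3. With the resulting $\kappa$, define

$$Q_{ij}=\kappa\bigl(\lambda bU(i),\Delta(j)\bigr)\,\frac{\pi(j)}{\pi\{l:\Delta(l)=\Delta(j)\}}.$$

Then $Q$ is stochastic and $Q\Delta=\lambda bU$. The distribution of $\lambda bU$ is at most $\alpha$, and $\alpha\kappa=\beta$, so $\sum_i\pi(i)Q_{ij}\le C\pi(j)$.

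Finally, set $(P_+)_{ij}=b^{-1}Q_{ij}+(1-b^{-1})\pi(j)$. This matrix has positive entries and mismatch at most $C$. Since $\mathbb E\Delta=0$, it satisfies $P_+\Delta=\lambda U$. Repeating this step with $-U$ gives $P_-$. □

### 3.4 The Critical Discount Factor

We can now show that Lemma 3.1, applied with the best exponent, cannot be improved.

**Theorem 3.5.** *Let $\mathcal M$ be any family of modules, let $C\ge1$, and let $\Lambda_C$ be given by Eq. (4).*

1. *If $\gamma\Lambda_C<1$, then on every problem with mismatch at most $C$, Eq. (3) has a unique fixed point and converges to it geometrically from every initial vector.*
2. *If $\gamma\Lambda_C>1$, then there is a problem on which Eq. (3) has two distinct fixed points, and a problem on which it alternates forever between two distinct vectors. Both have mismatch at most $C$ and positive transition probabilities.*

*Proof.* The first part follows from Lemma 3.1 at a minimising exponent and the Contraction Mapping Theorem.

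For the second, apply Lemma 3.4 with $\lambda=1/\gamma$, and set $V=\mathbf F(Y)$ and $V'=\mathbf F(Y')$. Then

$$\gamma P_\pm(V-V')=\pm(Y-Y')\ne0,$$

so $V\ne V'$.

With transitions $P_+$ and rewards $r=Y-\gamma P_+V$, we have $r+\gamma P_+V=Y$ and $r+\gamma P_+V'=Y'$. Both $V$ and $V'$ are fixed points.

With transitions $P_-$ and rewards $r=Y'-\gamma P_-V$, we have $r+\gamma P_-V=Y'$ and $r+\gamma P_-V'=Y$. The update exchanges $V$ and $V'$. □

For $C=1$, these counterexamples are ergodic chains sampled exactly from their steady-state distribution. Since nothing was assumed about $F$, the theorem also covers mixing rules with error thresholds and rules that select the most accurate classifier.

### 3.5 What about the Joint Spectral Radius?

For linear modules, Eq. (3) is a matrix iteration with matrix $A=\gamma\mathbf FP$. To model time-varying mixing weights, allow each module of a problem to be replaced at each step by any member of $\mathcal M$ with the same $B$ and $\pi_B$. The joint spectral radius is $\lim_t\sup\|A_t\cdots A_1\|^{1/t}$, where the supremum is over all resulting sequences.

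**Theorem 3.6.** *Let all modules of $\mathcal M$ be linear, and consider the problems with mismatch at most $C$.*

1. *Every number in $(0,\gamma\Lambda_C)$ is an eigenvalue of $A$ for some problem with positive transition probabilities.*
2. *The suprema over these problems of the spectral radius and of the joint spectral radius both equal $\gamma\Lambda_C$.*
3. *If $\mathcal M$ is finite, $\Lambda_C>0$ and $0<\theta\le1/2$, then the eigenvalue $(1-\theta)\gamma\Lambda_C$ occurs with $O(\theta^{-10})$ modules. The implied constant depends only on $\mathcal M$ and $C$.*

*Proof.* Lemma 3.4 gives $U\ne0$ with $P_+\mathbf FU=\lambda U$. Thus $\mathbf FU\ne0$ is an eigenvector of $\gamma\mathbf FP_+$ with eigenvalue $\gamma\lambda$. This proves the first part and the lower bounds in the second. The upper bounds follow from Lemma 3.1, which bounds all the matrices by $\gamma\Lambda_C$ in the same norm.

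For the third part, repeat the proof of Lemma 3.4 with $\lambda=(1-\theta)\Lambda_C$ and $b=(1-\theta)^{-1/6}$. By linearity, Step 3 can use just two copies for each $a$, with $Y=\pm s_au_a$ and $Y'=0$. Rationality of $b$ is then unnecessary, and the assembly has $2M$ modules.

It remains to bound the exponent range $d$. For each $p$, choose a test pair with $\|u\|_\infty=1$ and $C^{1/p}\|v\|_p\ge\lambda b^6\|u\|_p$. All norms of $u$ and $v$ lie between positive constants that depend only on $\mathcal M$ and $C$. Before rounding, raise the entries of $|u|$ that are below $\delta$ to $\delta$, and replace the entries of $|v|$ that are below $\delta$ by zero. Each norm changes by at most $\delta$. As $\log b\ge\theta/6$, Eq. (6) still holds if $\delta$ is a small enough constant multiple of $\theta$. The inequalities $|u|\le\hat u$ and $\lambda b\,\hat v\le|v|$ used in Step 2 are preserved.

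We can now take $d=O(\theta^{-1}\log(1/\theta))$ for all these pairs, and $Z=O(1)$. Lemma 3.2 gives $M=O(\theta^{-9}\log^6(1/\theta))=O(\theta^{-10})$. □

Varying the weights over time thus gives the same worst-case growth rate as varying them between modules. Moreover, for $\gamma\Lambda_C>1$ the unstable eigenvalue can be taken real and greater than one, so damping Eq. (3) by a constant step-size does not remove the divergence.

## 4 Consequences for Classifier Arrangements

Call a family *safe* if Eq. (3) converges from every initial vector, on every on-policy problem assembled from it, for every $\gamma<1$. A module is safe if the family consisting of that module is. By Theorem 3.5,

$$\mathcal M\text{ is safe}\iff L_p\le1\text{ for some }p\in[1,\infty].\tag{10}$$

In this section we reduce this criterion to two exponents, apply it to common types of classifier, and examine the role of the other exponents.

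### 4.1 The Two Kinds of Safe Family

The reduction comes from adding a large constant to a test pair. The statements about $p=1$ and $p=\infty$ in the next lemma are essentially those of Crandall and Tartar [2].

**Lemma 4.1.** *Let every module satisfy Eq. (2).*

1. *If $L_p\le1$ for some $p<\infty$, then $\mathbb Ev=\mathbb Eu$ for every test pair.*
2. *If $L_p\le1$ for some $1<p<\infty$, then $L_2\le1$.*
3. *If $L_1\le1$, then $L_\infty\le1$.*
4. *If $L_\infty\le1$, then every module is monotone, that is, $y\ge y'$ implies $F(y)\ge F(y')$.*

*Proof.* Suppose that $L_p\le1$, and let $(u,v)$ be a test pair. Eq. (2) gives $\|v+c\mathbf 1\|_p\le\|u+c\mathbf 1\|_p$ for every real $c$. Hence $\|\mathbf 1+sv\|_p\le\|\mathbf 1+su\|_p$ for every real $s$. For finite $p$ and $s\to0$,

$$\|\mathbf 1+su\|_p^p=1+ps\,\mathbb Eu+\tfrac12p(p-1)s^2\,\mathbb Eu^2+O(|s|^3).$$

Comparing the first-order terms for both signs of $s$ proves part 1. Comparing the second-order terms then proves part 2.

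Now let $c=\|u\|_\infty$. If $p=1$, then $\mathbb E|c\pm v|\le\mathbb E(c\pm u)=\mathbb E(c\pm v)$. Thus $c\pm v\ge0$, which proves part 3. If $p=\infty$ and $u\ge0$, then $\|c\mathbf 1-v\|_\infty\le\|c\mathbf 1-u\|_\infty\le c$. Thus $v\ge0$, which proves part 4. □

**Theorem 4.2.** *A family of modules satisfying Eq. (2) is safe if and only if all its modules are non-expansions in $\|\cdot\|_2$, or all are non-expansions in $\|\cdot\|_\infty$.*

*Proof.* Combine Eq. (10) with parts 2 and 3 of Lemma 4.1. □

The populations of [4, Thm. 4.6] are of the first kind. The convergent example of [4, Sec. 4.4.6] is of the second. For populations with a constant feature, the theorem shows that no third kind exists.

### 4.2 Straight-Line Classifiers

The maps of Eq. (1) satisfy $F(0)=0$. With a constant feature, Theorem 4.2 and Lemma 4.1 therefore imply that a safe module is monotone or preserves means, in the sense that $\mathbb EF(y)=\mathbb Ey$ for all $y$. A modest amount of overlap rules out both. We write $\mathbf 1_X$ for the indicator of a set $X$, and $\mathbf 1_i$ for that of a state $i$.

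**Corollary 4.3.** *Let the states of a module have distinct real inputs $x_i$ and features $(1,x_i)$. Suppose that at least two states are matched only by classifier 1, and that one of them has the smallest or the largest input in $S_1$. The module is not safe in either of the following cases:*

1. *the weights are fixed, and $\psi_1(i)<1$ for some $i\in S_1$;*
2. *inverse-error mixing is used, with any $\nu>0$, and $S_1$ meets another match set.*

*Proof.* Let $X$ be the set of states matched only by classifier 1. In both cases $X\ne S_1$, so $|S_1|\ge3$.

For $i\in X$, classifier 1 fits $\mathbf 1_i$ with positive error. Every other classifier predicts zero with zero error. Hence $F(\mathbf 1_i)$ vanishes outside $S_1$ and equals $\psi\cdot\Pi_1\mathbf 1_i$ on $S_1$, where $\psi=\psi_1$ in the first case and $\psi=\mathbf 1_X$ in the second.

If $F$ preserved means, self-adjointness of $\Pi_1$ would give $(\Pi_1\psi)(i)=1$ for all $i\in X$. The straight line $\Pi_1\psi$ would then equal one on all of $S_1$. This is impossible, because its mean on $S_1$ is that of $\psi$, which is less than one.

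Next let $i\in X$ be an extreme state of $S_1$, and let $j$ be the opposite extreme. Let $\bar x$ and $\sigma^2$ be the weighted mean and variance of the input on $S_1$. Then

$$F(\mathbf 1_j)(i)=\frac{\pi_B(j)}{\pi_B(S_1)}\cdot\frac{\sigma^2+(x_i-\bar x)(x_j-\bar x)}{\sigma^2}.$$

The numerator of the second fraction is the mean of $(x-x_i)(x-x_j)$ on $S_1$. It is negative because $S_1$ has an interior state. Thus $F$ is not monotone. □

### 4.3 Averaging Classifiers

Averaging classifiers, whose only feature is the constant, are safe under any fixed weights, since $F$ is then a stochastic matrix. Under inverse-error mixing, safety is much more restrictive.

**Corollary 4.4.** *Consider a module of averaging classifiers, each matching at least two states, with inverse-error mixing and $\nu\ne1/2$. It is safe if and only if any two of its match sets are equal or disjoint.*

*Proof.* If the match sets are equal or disjoint, then $F$ is an orthogonal projection and the module is safe. Assume otherwise.

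Let $B_0$ be the union of the match sets that meet a different match set. Let $K(j)$ be the set of classifiers matching $j$, and choose $i\in B_0$ with $|K(i)|$ minimal. Every match set containing $i$ lies in $B_0$. Hence $K(j)\subseteq K(i)$ implies $K(j)=K(i)$. Let $X$ be the set of these states $j$.

A state outside $X$ is matched by a classifier with zero error on $\mathbf 1_i$, so $F(\mathbf 1_i)$ vanishes there. The classifiers in $K(i)$ have positive errors and positive weights on $X$. Therefore

$$\mathbb EF(\mathbf 1_i)=\pi_B(i)\sum_{k\in K(i)}\psi_k(i)\frac{\pi_B(X)}{\pi_B(S_k)}.$$

We have $X\subseteq S_k$ for all $k\in K(i)$. If all these inclusions were equalities, every match set meeting $X$ would equal $X$, contradicting $i\in B_0$. So $\mathbb EF(\mathbf 1_i)<\pi_B(i)$, and $F$ does not preserve means.

For monotonicity, now let $i$ be any state lying in two different match sets. Let $S_k$ be minimal under inclusion among the match sets containing $i$, and set $y_s=\mathbf 1_{B\setminus S_k}-s\mathbf 1_i$. Classifiers with match set $S_k$ predict $-cs$, where $c=\pi_B(i)/\pi_B(S_k)$, and their error is a positive multiple of $s^2$. For all other classifiers matching $i$, both prediction and error have positive limits as $s\downarrow0$. Hence, for some $c'>0$,

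$$F(y_s)(i)=-cs+(c'+o(1))s^{2\nu}.$$

If $\nu<1/2$, this is positive for small $s$, although $y_s\le y_0$ and $F(y_0)(i)=0$. If $\nu>1/2$, then $F(y_s/s)(i)=F(y_s)(i)/s$ tends to $-c$ from strictly above, although $y_s/s$ increases as $s\downarrow0$. In both cases $F$ is not monotone. □

### 4.4 Combining Two Safe Arrangements

Theorem 4.2 also shows that two safe modules need not be safe together. We give a small example with two types of module, each on three equally weighted states.

The first is a single straight-line classifier on the inputs $-1,0,1$. It is an orthogonal projection, and it maps $(1,1,-1)$ to $(\frac43,\frac13,-\frac23)$. The second is the example of [4, Sec. 4.4.6] with full weight on its smaller classifier:

$$F(y)=\Bigl(\frac{y_1+y_2}2,\ \frac{y_1+y_2}2,\ \frac{y_1+y_2+y_3}3\Bigr).$$

It is a non-expansion in the maximum norm.

Let $\lambda$ be the positive solution of

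$$9\lambda=\frac{26}3+\frac4{9\lambda}+\frac1{27\lambda^2},\tag{11}$$

which exceeds $1.015$. Set $c_1=1/(3\lambda)$, $c_2=2/(3\lambda)$ and $c_3=(2+c_1)/(3\lambda)$. Let $U$ be $(1,1,-1)$ on one module of the first type, and $(1,1,c_k)$, $k=1,2,3$, on three modules of the second. Add four more modules carrying the negatives of these vectors, and give all 24 states equal weight.

The states where $U$ equals $c_1$, $c_2$ and $c_3$ move to the states where $\mathbf FU$ equals $\frac13$, $\frac23$ and $(2+c_1)/3$, respectively. The nine states where $U=1$ move uniformly to the nine remaining states where $\mathbf FU>0$. States where $U<0$ move symmetrically.

The resulting $P$ is doubly stochastic, so the problem is on-policy. The nine remaining values of $\mathbf FU$ sum to $\frac43+6+(4+c_2+c_3)/3$, which is the right-hand side of Eq. (11). Hence $P\mathbf FU=\lambda U$. For $\gamma=0.99$, the matrix $A$ has an eigenvalue greater than $1.004$, and policy evaluation with zero rewards diverges from $V_0=\mathbf FU$.

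### 4.5 What about the Other Exponents?

Only $p=2$ and $p=\infty$ appear in Theorem 4.2. Without a constant feature, no exponent can be omitted from Eq. (10).

**Theorem 4.5.** *For every $p_0\in[1,\infty]$, there is a module with two states, one feature, at most two classifiers and fixed weights, for which $L_p\le1$ if and only if $p=p_0$.*

*Proof.* For $a>0$, take the feature $\phi=(a,1)$ and $\pi_B\propto(a^{-2},1)$. One classifier matches both states and another only the first, where the two have equal weights. Writing $\phi x$ for the entrywise product, we have

$$F(\phi x)=\phi\,(Gx),\qquad G=\begin{pmatrix}3/4&1/4\\1/2&1/2\end{pmatrix}.$$

For finite $p$, the quantity $\|\phi x\|_p^p$ is proportional to $a^{p-2}|x_1|^p+|x_2|^p$. The stochastic matrix $G$ is a non-expansion for these weights if and only if they are invariant under $G$. Sufficiency is Jensen's Inequality, and necessity is part 1 of Lemma 4.1 applied to $G$. The invariant weights are proportional to $(2,1)$, so $L_p\le1$ if and only if $a^{p-2}=2$.

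The matrix of $F$ is non-negative, with row sums $\frac34+\frac a4$ and $\frac1{2a}+\frac12$. So $L_\infty\le1$ if and only if $a=1$.

For finite $p_0\ne2$, take $a=2^{1/(p_0-2)}$. For $p_0=\infty$, take $a=1$. For $p_0=2$, take $a=2$ and remove the second classifier. All entries of $G$ are then $\frac12$, the condition for finite $p$ becomes $2^{p-2}=1$, and $L_\infty=\frac32$. □

Each of these modules is safe, although for $p_0\notin\{2,\infty\}$ it satisfies neither classical condition. A family containing two of them with different exponents is not safe.

Intermediate exponents also matter for disjoint classifiers once $C>1$. For a module with one classifier and one feature $\phi\ne0$, we have $F(y)=\phi\,\mathbb E(\phi y)/\mathbb E\phi^2$. Hölder's Inequality and its case of equality give

$$\Lambda_C=\min_{1/p+1/q=1}\frac{C^{1/p}\|\phi\|_p\|\phi\|_q}{\|\phi\|_2^2}.$$

Take $\phi=(1,2)$ with equal sampling weights. For $C=2$ the minimum is $6/5$, attained at $p=\infty$. This recovers the threshold $5/6$ of the two-state example of Tsitsiklis and Van Roy [14]. For $C=36/25$, both $p=2$ and $p=\infty$ still guarantee convergence only for $\gamma<5/6$, whereas $p=4$ guarantees it for all $\gamma\le0.87$.

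## 5 Summary and Conclusion

We have determined the critical discount factor of synchronous policy evaluation over all assemblies of an arbitrary family of modules. With mismatch at most $C$, it is the reciprocal of $\min_pC^{1/p}L_p$. Below it the update is a contraction. Above it there are problems with several fixed points and problems with periodic orbits, and for linear modules there are problems on which the iteration diverges exponentially.

For classes of populations closed under assembly, this settles the worst-case form of the questions about eigenvalues and the joint spectral radius raised in [4]. With a constant feature, an on-policy guarantee for all discount factors requires a non-expansion in the maximum norm or in the weighted Euclidean norm, and the same one of the two must serve the whole class.

Several questions remain. We have not treated the case $\gamma\Lambda_C=1$, nor optimised the number of modules in Theorem 3.6. Our construction also uses modules of very unequal mass and allows transitions between any two of them, so restrictions on either may permit larger discount factors. Finally, step-wise learning from samples and the replacement of classifiers require a separate analysis.
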